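# The Cost of Projective Composition of Diffusion Models in Nonlinear Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a composition of diffusion models can be sampled efficiently when its concepts are disentangled only in an unknown nonlinear feature space. Bradley et al. (2025) showed that the product composition is the right distribution in every such space, but could sample it only for orthogonal feature maps. We give a sampler that never learns the feature map, and bound its cost by a single quantity, the *composition barrier*. For connected features and a Lipschitz decoder, the cost is polynomial. For $k$ discrete features, whose values each have probability at least $1/B$, under a map of distortion $\kappa\le\sqrt k$, the cost is $(kB/\kappa^2)^{O(\kappa^2)}$. We prove an unconditional lower bound of $(kB/\kappa^2)^{\Omega(\kappa^2)}$ for every black-box sampler, even when the models have no error. Finally, for high-dimensional features, we show that composition can be intractable under a feature map arbitrarily close to the identity. Under a cryptographic assumption, this remains true with white-box access to the models.

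## 1. Introduction

Suppose we have a diffusion model $p_b$ for portraits, and models $p_1,\dots,p_k$ for portraits with one attribute each: a hat, glasses, a smile. We want portraits with all $k$ attributes. For large $k$, such images may be exponentially rare under every one of the models. Producing them is the problem of *length-generalization*.

Bradley et al. (2025) explain what the target should be. If each concept controls its own independent block of features, then

$$\hat p(x)=p_b(x)\prod_{i=1}^k\frac{p_i(x)}{p_b(x)}\tag{1}$$

is a *projective composition*: it agrees with each $p_i$ on the features that $p_i$ controls. This holds for every diffeomorphic feature map, known or not.

Sampling from (1) is less well understood. Linear score combination (Liu et al., 2022; Du et al., 2023) is exact when the feature map is orthogonal. Beyond that case, Bradley et al. show that the usual annealing path can change abruptly, and they report that correctors fail too. They leave open whether the fault lies with these samplers or with the problem. The question matters because attributes such as a smile are unlikely to be orthogonal coordinates of pixel space. Does disentanglement make composition tractable? If not, what sets its cost?

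A toy example suggests the answer. Let the attributes be independent fair bits, so that filtering samples of $p_b$ takes $2^k$ attempts. Instead, add noise to one sample and denoise it with $p_b$, keeping the result if it gains an attribute and loses none. To protect the attributes already present, the noise should flip the most fragile one with probability about $1/k$. An attribute that needs a $\kappa$ times larger change in pixels then flips with probability about $k^{-\kappa^2}$, by the Gaussian tail. So composition should cost about $k^{\kappa^2}$, whatever the features are.

We turn this heuristic into a sampler for general feature distributions, and show that no black-box method improves its exponent by more than a constant factor.

### 1.1 Contributions and Organization

Section 3 states the sampling problem. In Section 4 we define the sampler and the composition barrier $\Delta$, and prove that the cost is polynomial in $k$ and $e^\Delta$ in any feature space (Theorems 4.3 and 4.4). Section 5 bounds the barrier for connected and for discrete features. In Section 6 we prove the matching lower bound, which gives the law $(kB/\kappa^2)^{\Theta(\kappa^2)}$ (Theorem 6.2). We also show that the orthogonal guarantee does not survive small nonlinear perturbations (Theorem 6.3). Section 7 discusses implications and limitations. Complete proofs are in the appendices.

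## 2. Related Work

**Samplers for compositions.** MCMC and Feynman–Kac correctors address the bias of linear score combination (Du et al., 2023; Skreta et al., 2025; Mattar & Freedman, 2026). We know of no polynomial bound on their cost under nonlinear disentanglement. Soiffer et al. (2026) conjecture that in certain settings no inference-time method composes efficiently, and they emphasize score estimation error. Our lower bounds establish such an impossibility even without that error.

**Noising and denoising.** The move we use is not new. It underlies the proximal sampler (Lee et al., 2021) and U-turn chains (Kang et al., 2026), and it has been combined with Metropolis filters (Phunyaphibarn & Sung, 2026; Hill, 2026). Analyzing a chain that need not mix through its Dirichlet form follows Liu et al. (2024). Related analyses of annealing are due to Huang et al. (2024) and He et al. (2026). Our contribution is the comparison of this chain with resampling one unknown feature, and the resulting bounds.

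**Hardness.** Posterior sampling and reward tilting are hard in the worst case (Gupta et al., 2024; Moitra et al., 2026). In our setting the concepts are exactly independent, and the sampler has a model for each one. Theorem 6.3 builds on the phase encoding of Gupta et al. Our communication bound combines the reduction of Nayak (2011) with a randomized encoding in the style of Applebaum et al. (2006).

## 3. Projective Composition as a Sampling Problem

We use the Factorized Conditionals of Bradley et al., with a bound on the likelihood ratios. The distributions need not have Lebesgue densities.

**Definition 3.1 (Instance).** An instance consists of a diffeomorphism $\mathcal A$ of $\mathbb R^n$ with decoder $\mathcal D=\mathcal A^{-1}$, a partition of $Z=\mathcal A(X)$ into blocks $(Z_0,Z_1,\dots,Z_k)$, and distributions $p_b,p_1,\dots,p_k$ such that:

1. Under $p_b$ the blocks are independent, with laws $\mu_0,\dots,\mu_k$.
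2. Under $p_i$ the same holds with $\mu_i$ replaced by some $\nu_i$.
3. The ratios $r_i=dp_i/dp_b$ are at most $B$, where $B\ge2$.

We call $Z_0$ the background. The ratio $r_i$ depends only on $Z_i$, so under $\hat p$ the features have law $\mu_0\otimes\nu_1\otimes\dots\otimes\nu_k$.

Condition 3 holds whenever $p_i$ is $p_b$ conditioned on a label of probability at least $1/B$. The composition can still be far out of distribution: its support may have probability $B^{1-k}$ under every $p_i$.

Throughout, $G$ is an independent standard Gaussian vector. A diffusion model supplies the denoiser

$$m_i(y,\sigma)=\mathbb E_{p_i}[X\mid X+\sigma G=y],\qquad i\in\{b,1,\dots,k\},$$

which is equivalent to the score $(m_i-y)/\sigma^2$. The sampler is told neither $\mathcal A$ nor the partition. It has *accuracy* $(\eta,\epsilon)$ if its output $\hat X$ can be coupled with $X\sim\hat p$ so that $\Pr(|\hat X-X|>\eta)\le\epsilon$.

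## 4. Our Proposal: Sequential Composition

### 4.1 Defining the Sampler

Standard samplers impose all concepts at once and lower the noise. We impose the concepts one at a time on clean images, so that every intermediate target is exactly factorized. Fix $\epsilon\in(0,1)$, and set

$$\delta=\frac{\epsilon}{2k},\qquad W_j=\prod_{i\le j}\big(\delta+(1-\delta)r_i\big),\qquad \pi_j=W_j\,p_b .$$

By independence, each $\pi_j$ is a probability distribution.

**Definition 4.1 (Sequential Composition).** Given noise levels $\sigma_1,\dots,\sigma_k$, draw $X\sim p_b$. For $j=1,\dots,k$, repeat the following $T$ times:

1. Set $Y=X+\sigma_jG$.
2. Draw $X'$ from the posterior $p_b(\cdot\mid Y)$.
3. Replace $X$ by $X'$ with probability $\frac12\min\{1,W_j(X')/W_j(X)\}$.

### 4.2 When Is the Sampler Efficient?

The noise must be large enough to let feature $j$ change occasionally. It must also be small enough that the imposed concepts are not all lost. We measure these two requirements separately.

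**Definition 4.2 (Composition Barrier).** Fix all blocks but the $j$-th at $z_{-j}$, draw $Z_j\sim\mu_j$, and let $Y=\mathcal D(Z_j,z_{-j})+\sigma G$. The *locking* $K_j(\sigma)$ is the least $K\ge1$ such that

$$\operatorname{Var} g(Z_j)\le K\;\mathbb E\operatorname{Var}\big(g(Z_j)\mid Y\big)$$

for almost every $z_{-j}$ and all bounded $g$. The *forgetting* is

$$M_j(\sigma)=\mathbb E_{X\sim\pi_j}\sqrt{\frac{W_j(X)}{\bar W_j(X+\sigma G)}},\qquad \bar W_j(y)=\mathbb E_{p_b}[W_j(X)\mid X+\sigma G=y].$$

The *composition barrier* is $\Delta=\max_j\log\big(K_j(\sigma_j)M_j(\sigma_j)\big)$.

Locking is large when the noisy image determines some function of feature $j$ almost perfectly. The ratio $W_j/\bar W_j$ compares the posterior we want, that of $\pi_j$, with the posterior we have, that of $p_b$. Jensen's inequality gives $M_j\ge1$.

**Theorem 4.3 (Correctness of Sequential Composition).** For any instance, if $T\ge8B^3e^{3\Delta}\delta^{-9}$, then the output of Definition 4.1 is within total variation distance $\epsilon$ of $\hat p$.

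The theorem makes no assumption that the chain mixes. The background may have exponentially many modes between which the chain essentially never moves.

*Proof (Sketch).* The laws $\pi_{j-1}$ and $\pi_j$ differ only in feature $j$, so only that feature has to move. After $T$ steps, any test function has small conditional variance given $Y$, at a price $M_j$. Revealing the other features lowers this variance further. At a price $K_j$, the function is therefore almost constant along feature $j$, and cannot distinguish the two laws. See Appendix A. ∎

Every step can be carried out with the denoisers alone.

**Theorem 4.4 (Sampling from Denoisers).** Let $R,L\ge1$. Suppose $p_b$ is supported in the ball of radius $R$, and each $r_i$ is $L$-Lipschitz on that support. There is an algorithm with accuracy $(\eta,2\epsilon)$ whose number of denoiser calls and real arithmetic operations is polynomial in

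$$n,\ k,\ B,\ R,\ L,\ 1/\eta,\ 1/\epsilon,\ \max_j 1/\sigma_j,\ e^{\Delta}.$$

It tolerates a uniform denoiser error that is inverse polynomial in the same quantities.

The proof is in Appendix B.

## 5. Sampling in Nonlinear Feature Spaces

We now bound the barrier from the geometry of the features. Both results are proved in Appendix C.

### 5.1 Connected Features

A law has Poincaré constant at most $C_P$ if $\operatorname{Var}g\le C_P\,\mathbb E|\nabla g|^2$ for all $C^1$ functions $g$. Uniform laws on convex bodies are examples, and are natural models for position or lighting.

**Corollary 5.1 (Connected Features).** In the setting of Theorem 4.4, suppose $\mathcal D$ is $\ell$-Lipschitz and $\mu_1,\dots,\mu_k$ have Poincaré constant at most $C_P$. Then accuracy $(\eta,\epsilon)$ is achievable in time $\operatorname{poly}(n,k,B,R,L,\ell,C_P,1/\eta,1/\epsilon)$.

The laws $\mu_0$ and $\nu_i$ may have disconnected supports, so $\hat p$ need not satisfy any Poincaré inequality.

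### 5.2 Discrete Features

Attributes such as object identity take separated values. Let $d_H$ denote Hamming distance. Let $\mathcal X_c$ be the set of images in the support of $p_b$ with $(Z_1,\dots,Z_k)=c$.

**Definition 5.2 (Distortion).** An instance is *discrete* if each of $\mu_1,\dots,\mu_k$ consists of atoms of mass at least $1/B$. It has *distortion* at most $\kappa$ if, in suitable units of length:

1. Changing one of $Z_1,\dots,Z_k$ moves the image by at most $\kappa$.
2. The convex hulls of $\mathcal X_c$ and $\mathcal X_{c'}$ are at distance at least $\sqrt{d_H(c,c')}$.

We work in these units. With a constant background and one-hot features, the distortion is at most $\operatorname{Lip}(\mathcal A)\operatorname{Lip}(\mathcal A^{-1})$.

**Corollary 5.3 (Discrete Features).** For a discrete instance of distortion at most $\kappa\in[1,\sqrt k]$, supported in the ball of radius $R$, accuracy $(\eta,\epsilon)$ is achievable in time

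$$\operatorname{poly}(n,R,1/\eta,1/\epsilon)\cdot(kB/\kappa^2)^{O(\kappa^2)}.$$

Thus any fixed distortion allows length-generalization in polynomial time.

## 6. Limits of Composition

### 6.1 A Matching Lower Bound

To rule out all inference-time methods together, we give the sampler much more than denoisers. A *black-box sampler* knows $p_b$, has unlimited computation, and may adaptively ask any question about one $p_i$ at a time. Its *cost* is the worst-case total number of bits in the answers. For example, it may request samples, or any number of digits of the true score or density at any point and noise level.

**Proposition 6.1 (Black-Box Lower Bound).** Let $B\ge2$ and $1\le h\le k/2$ be integers, and suppose

$$N_0:=\big(1+(B-1)\lfloor k/2h\rfloor\big)^{h/2}\ge4 .$$

There is a family of discrete instances on which every black-box sampler of accuracy $(1/3,1/10)$ has cost $\Omega(N_0)$. These instances have $n=O(k\log B)$ and $R=O(\sqrt k)$. Their feature maps are smooth, and both the distortion and $\operatorname{Lip}(\mathcal A)\operatorname{Lip}(\mathcal A^{-1})$ are $O(\sqrt h)$.

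*Proof (Sketch).* Give half of the models to Alice and half to Bob. A sampler is then a communication protocol. We let the feature map permute the configurations within Hamming distance $O(h)$ of the target, which requires distortion only $O(\sqrt h)$. Sampling inverts this permutation, and inversion is as hard as set disjointness. See Appendix D. ∎

Taking $h$ proportional to $\kappa^2$ matches Corollary 5.3.

**Theorem 6.2 (The Cost of Composition).** There is an absolute constant $\kappa_0$ such that the following holds for all integers $B\ge2$ and all $\kappa_0\le\kappa\le\sqrt k$. Over discrete instances of distortion at most $\kappa$ with $n,R\le(kB)^2$, the optimal black-box cost of accuracy $(1/3,1/10)$ is

$$\left(\frac{kB}{\kappa^2}\right)^{\Theta(\kappa^2)}.$$

For binary attributes, the cost is $k^{\Theta(\kappa^2)}$ when $\kappa\le k^{0.49}$. At $\kappa=\sqrt k$ it reaches $2^{\Theta(k)}$, the order of simple filtering.

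*Remark.* Taking $k=2$ and $h=1$ in Proposition 6.1 gives cost $\Omega(\sqrt B)$ at constant distortion, in dimension $O(\log B)$. Without a bound on the likelihood ratios, even two concepts can therefore cost $2^{\Omega(n)}$.

### 6.2 Feature Maps Close to the Identity

One might hope that a well-conditioned feature map suffices for arbitrary feature laws, as an orthogonal one does. One might also hope to avoid black-box bounds by inspecting or retraining the models. Neither is true in general.

**Theorem 6.3 (Hardness Near the Identity).** Let $\theta\in(0,1]$ be rational and let $P\ge k\ge8$ be integers. There is a family of instances with $B=2$ and $n=\operatorname{poly}(P/\theta)$, whose decoders are smooth, preserve volume, and satisfy $\sup_z\|\nabla\mathcal D(z)-I\|=O(\theta)$. For suitable denoisers with

$$|\hat m_i(y,\sigma)-m_i(y,\sigma)|\le2^{-P}(1+|y|)\quad\text{for all }i,\ y,\ \sigma>0,\tag{2}$$

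the following hold.

1. If $4\mid k$, any sampler of accuracy $(\theta/3,1/10)$ that accesses the instance only through these denoisers makes at least $2^{k/4}/\operatorname{poly}(n)$ calls.
2. Suppose a one-way permutation is computable in uniform $\mathsf{NC}^1$, and $P/\theta\le\operatorname{poly}(k)$. On a subfamily the denoisers are polynomial-time programs, yet no polynomial-time algorithm given these programs has accuracy $(\theta/3,1/10)$.

If $\mathcal D$ is replaced by the identity, linear score combination samples the same feature laws exactly (Bradley et al., 2025, Theorem 5.3). Here no efficient method can correct for the perturbation, to accuracy comparable with its size. Since (2) holds at every point, the difficulty is not caused by out-of-distribution score error. The proof is in Appendix E.

## 7. Practical Implications

**Conditioning matters.** Independence determines what the composition is, but not what it costs. For discrete attributes, the cost depends on how large an edit is relative to the separation between configurations. Unlike (1), this depends on the space in which noise is added. A latent space that lowers the distortion lowers the exponent.

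**How features emerge matters.** Features often appear within a window of noise levels (Li & Chen, 2024). The barrier is small when, at some level, the imposed concepts are mostly recoverable while the next one can still change. This level need not be known exactly. Choosing $\sigma$ uniformly from $J$ candidates that include it reduces the Dirichlet form by at most a factor $J$, so Theorem 4.3 holds with $JT$ steps.

**Limitations.** Our sampler needs denoisers that stay accurate out of distribution, and we do not study how to learn them. Its polynomial factors are large and unoptimized. The exponents in Theorem 6.2 match only up to a constant factor. Finally, that theorem concerns the worst case, and a particular instance with a large barrier may still be easy.

## 8. Conclusion

Projective compositions can be sampled in unknown nonlinear feature spaces without recovering the features. For discrete concepts, the optimal cost is polynomial at bounded distortion and exponential at distortion $\sqrt k$. Disentanglement alone does not make composition tractable, even under a nearly identity feature map.

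## Appendix A. Proof of Theorem 4.3

Fix a stage $j$, and drop the subscript from $W,\bar W,K,M,\sigma$. Let $\mathbb E_b$ refer to $X\sim p_b$, $Y=X+\sigma G$ and $X'\sim p_b(\cdot\mid Y)$.

The pair $(X,X')$ is exchangeable, so the kernel $\mathsf P$ of one step is reversible for $\pi_j$. It is lazy, so its spectrum lies in $[0,1]$. Its Dirichlet form is

$$\mathcal E(g)=\langle g,(I-\mathsf P)g\rangle_{\pi_j}=\tfrac14\,\mathbb E_b\big[\min\{W(X),W(X')\}\,(g(X)-g(X'))^2\big].$$

Take any $g_0$ with values in $[0,1]$, and let $g=\mathsf P^Tg_0$. Since $\lambda^{2T}(1-\lambda)\le1/(2T)$ on $[0,1]$, the spectral theorem gives $\mathcal E(g)\le1/(2T)$.

**Step 1: $g$ is almost determined by $Y$.** Under $\pi_j$, the law of $Y$ is reweighted by $\bar W$ and the posterior by $W/\bar W$. Hence

$$V:=\mathbb E_{\pi_j}\operatorname{Var}(g\mid Y)=\tfrac12\,\mathbb E_b\Big[\frac{W(X)W(X')}{\bar W(Y)}\,(g(X)-g(X'))^2\Big].$$

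Fix $t>0$. Where $\max\{W(X),W(X')\}\le t\bar W(Y)$, the fraction is at most $t\min\{W(X),W(X')\}$. This region contributes at most $2t\mathcal E(g)\le t/T$. By symmetry and Markov's inequality, the rest contributes at most

$$\Pr_{\pi_j}\big(W(X)>t\bar W(Y)\big)\le M/\sqrt t .$$

Choosing $t=(MT)^{2/3}$ gives $V\le2M^{2/3}T^{-1/3}$.

**Step 2: $g$ is almost constant along feature $j$.** Write $g_z(\cdot)=g(\mathcal D(\cdot,z))$ for $z=z_{-j}$. Further conditioning cannot increase an expected conditional variance, so

$$V\ge\mathbb E_{\pi_j}\operatorname{Var}(g\mid Y,Z_{-j}).$$

Given $Z_{-j}=z$, feature $j$ has law $\tilde r_j\mu_j$, where $\tilde r_j=\delta+(1-\delta)r_j\ge\delta$. The expected conditional variance equals $\inf_F\mathbb E(g_z(Z_j)-F(Y))^2$. It is therefore at least $\delta$ times its value under $\mu_j$. By the definition of $K$,

$$V\ge\frac\delta K\,\mathbb E_z\operatorname{Var}_{\mu_j}(g_z).$$

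**Step 3: conclusion.** The vector $Z_{-j}$ has the same law under $\pi_{j-1}$ and $\pi_j$. Also $\operatorname{Var}_{\mu_j}(\tilde r_j)\le B$. By Cauchy–Schwarz,

$$|\pi_jg-\pi_{j-1}g|^2=\big|\mathbb E_z\operatorname{Cov}_{\mu_j}(\tilde r_j,g_z)\big|^2\le\frac{BK}{\delta}\cdot2M^{2/3}T^{-1/3}\le\delta^2 .$$

Since $\pi_jg=\pi_jg_0$, this says $\mathrm{TV}(\pi_{j-1}\mathsf P^T,\pi_j)\le\delta$. Markov kernels contract total variation, so the output is within $k\delta$ of $\pi_k$. Coupling the blocks separately gives $\mathrm{TV}(\pi_k,\hat p)\le k\delta$. The total is $2k\delta=\epsilon$. ∎

## Appendix B. Proof of Theorem 4.4

The algorithm keeps a copy of each state at a very small noise level $\tau$. Let $\alpha\le1$ bound the denoiser error, and put $t_1=\tau^{-2}$.

**Lemma B.1 (Displacement).** Let $X\sim p_b$, $Y=X+sG$, $X'\sim p_b(\cdot\mid Y)$, and $d=|X-Y|+|X'-Y|$. Consider any law of $(X,Y,X')$ with density at most $\Lambda$ relative to this one, and set $H=n+\log\Lambda$. Under that law,

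$$\mathbb E\,d\le4s\sqrt H,\qquad \mathbb E\,e^{\lambda d}\le e^{1+4\lambda^2s^2H}\quad(\lambda\ge0).$$

*Proof.* Under the original law, both $(Y-X)/s$ and $(Y-X')/s$ are standard Gaussian. By Cauchy–Schwarz, $\mathbb Ee^{d^2/16s^2}\le\mathbb Ee^{|G|^2/4}=2^{n/2}$. Under the new law this expectation is at most $e^H$. Both claims follow from Jensen's inequality, the second using $\lambda d\le d^2/(16s^2H)+4\lambda^2s^2H$. ∎

**Proposals.** We use a standard discretization argument (cf. Benton et al., 2024). Given $Y$ at level $\sigma>\tau$, put $t_0=\sigma^{-2}$ and draw $X'\sim p_b(\cdot\mid Y)$. With an independent Brownian motion $\mathsf w$, set

$$U_t=t_0Y+(t-t_0)X'+\mathsf w_{t-t_0},\qquad \tilde X'=U_{t_1}/t_1 .$$

The initial sample corresponds to $t_0=0$ and $U_0=0$. If $Y$ is a noisy sample of $p_b$, then $(X',\tilde X')$ is distributed as $(X,X+\tau G)$ with $X\sim p_b$.

In its own filtration, $U$ is a Brownian motion with drift $m_t=m_b(U_t/t,t^{-1/2})$. This drift is the conditional mean of $X'$, so it is a martingale bounded by $R$. Its expected squared increments over any partition sum to at most $R^2$.

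Run the Euler scheme with step $h$ and the approximate denoiser, using zero drift on the first step if $t_0=0$. By Girsanov's theorem, the KL divergence from the true path law to the simulated one is at most $2hR^2+\alpha^2t_1$. So, for every $Y$, we can sample $\tilde X'$ to total variation error $\xi$ with $\operatorname{poly}(R,1/\tau,1/\xi)$ calls and inverse polynomial $\alpha$.

**Likelihood ratios.** We use a variant of the Itô estimator of Skreta et al. (2024). Define

$$\Psi_i(u,t)=\log\int e^{\langle u,x\rangle-t|x|^2/2}\,p_i(dx).$$

Then

$$r_i^\tau(y):=\mathbb E_{p_b}[r_i(X)\mid X+\tau G=y]=\exp\big(\Psi_i(t_1y,t_1)-\Psi_b(t_1y,t_1)\big).$$

Direct differentiation gives $\nabla\Psi_i=m_i(u/t,t^{-1/2})$ and $\partial_t\Psi_i+\frac12\operatorname{tr}\nabla^2\Psi_i=-\frac12|\nabla\Psi_i|^2$. Also $\Psi_i(0,0)=0$.

Apply Itô's formula along a Brownian bridge from $0$ to $t_1y$, and substitute $t=t_1(1-v^2)$. At time $t$ the bridge is at $ty+v\sqrt t\,G$ and has drift $y-\sqrt t\,G/(t_1v)$. With $v$ uniform on $(0,1)$ and $m=m_i(y+vG/\sqrt t,\,t^{-1/2})$, we obtain

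$$\Psi_i(t_1y,t_1)=\mathbb E\big[\,2t_1v\langle m,y\rangle-2\sqrt t\,\langle m,G\rangle-t_1v|m|^2\,\big].$$

For $|y|\le R+1$, the integrand has second moment at most $\operatorname{poly}(n,R,1/\tau)$. Denoiser error changes its mean by at most $\alpha\cdot\operatorname{poly}(n,R,1/\tau)$. We average independent copies and exponentiate. Since $r_i^\tau\le B$, Chebyshev's inequality shows that polynomially many calls give positive estimates $\hat r_i$ with $\max_i|\hat r_i-r_i^\tau(y)|\le\xi$, except with probability $\xi$.

**Coupling.** Run the ideal sampler of Definition 4.1. Attach to each of its $kT+1$ generated points $X$ a noisy copy $\tilde X$ and estimates $\hat r$ computed at $\tilde X$, as above. Call the point *good* if $|X-\tilde X|\le\xi$ and $\max_i|\hat r_i-r_i(X)|\le2\xi$.

We have $\pi_{j-1}\le\pi_j/\delta$, and stage $j$ preserves $\pi_j$. So the law of the state is always at most $\Lambda p_b$, where $\Lambda=(B/\delta)^k$. Every generated pair $(X,\tilde X)$ therefore has density at most $\Lambda$ relative to $(X,X+\tau G)$ under $p_b$.

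Apply Lemma B.1 with $s=\tau$ and $Y=\tilde X$, and let $\bar d=\mathbb E[d\mid X,\tilde X]$. Then $|X-\tilde X|\le\bar d$ and $|r_i^\tau(\tilde X)-r_i(X)|\le L\bar d$. Choose $\tau<\min_j\sigma_j$ with $\tau\le\xi^2/(4L\sqrt H)$. By Markov's inequality, each point is good except with probability $2\xi$.

Now change the chain in two ways. Form $Y$ from $\tilde X$ in place of $X$, and compute the acceptance probability from the stored estimates. While all points are good, a step of the two chains can be coupled except with probability $\xi/\sigma_j+4k\xi/\delta$. Here we used that $r\mapsto\log(\delta+(1-\delta)r)$ is $1/\delta$-Lipschitz on $[0,\infty)$.

In the changed chain, $(\tilde X,\hat r)$ is itself a Markov chain, so the clean points can be discarded. Replacing exact proposals by the Euler scheme costs another $\xi$ per step. This defines the algorithm, which outputs its final $\tilde X$.

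The total failure probability is $O\big(kT\xi\,(k/\delta+\max_j1/\sigma_j)\big)$. Choose an inverse polynomial $\xi\le\min\{\eta,1\}$ that makes this at most $\epsilon$, and apply Theorem 4.3. ∎

## Appendix C. Proofs of Corollaries 5.1 and 5.3

### C.1 Connected features

We use Theorem 1.1 of Klartag & Ordentlich (2024): if $X$ has Poincaré constant at most $C$, then

$$\operatorname{Var}\big(\mathbb E[g(X)\mid X+\sigma G]\big)\le\frac{\operatorname{Var}g(X)}{1+\sigma^2/C}.$$

The law of $\mathcal D(Z_j,z_{-j})$ has Poincaré constant at most $\ell^2C_P$. Hence $K_j(\sigma)\le1+\ell^2C_P/\sigma^2$.

The function $\log W_j$ is $kL/\delta$-Lipschitz on the support. Let $X\sim\pi_j\le B^kp_b$ and $X'\sim p_b(\cdot\mid X+\sigma G)$. Convexity of $w\mapsto w^{-1/2}$ and Lemma B.1 give

$$M_j(\sigma)\le\mathbb E\sqrt{W_j(X)/W_j(X')}\le\mathbb E\,e^{kLd/2\delta}\le e^{1+k^2L^2\sigma^2H/\delta^2},\qquad H=n+k\log B .$$

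Take every $\sigma_j=\delta/(kL\sqrt H)$. Then $M_j\le e^2$ and $e^\Delta$ is polynomial, so Theorem 4.4 applies. ∎

### C.2 Discrete features

Put $\beta=e^{-1/8\sigma^2}$. Suppose two laws are supported on convex sets at distance at least $a$, and let $\phi,\phi'$ be their densities after adding noise. Then

$$\int\sqrt{\phi\phi'}\le\beta^{a^2}.\tag{3}$$

Indeed, let $e$ be a unit vector along which the second set lies at least $a$ beyond the first. For $\lambda>0$, Cauchy–Schwarz bounds the square of the left side by

$$\int e^{\lambda\langle e,y\rangle}\phi\cdot\int e^{-\lambda\langle e,y\rangle}\phi'\le e^{-\lambda a+\lambda^2\sigma^2}.$$

Take $\lambda=a/2\sigma^2$. For two point masses at distance exactly $a$, (3) is an equality.

**Locking.** Fix $z_{-j}$, and let $\phi_a$ be the density of $Y$ when $Z_j=a$. By Cauchy–Schwarz,

$$\int\min(\phi_a,\phi_{a'})\ge\tfrac12\Big(\int\sqrt{\phi_a\phi_{a'}}\Big)^2\ge\tfrac12\beta^{2\kappa^2}.$$

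For any estimator $F$, symmetrizing over two values gives

$$\mathbb E(g(Z_j)-F(Y))^2\ge\frac14\sum_{a,a'}\mu_j(a)\mu_j(a')(g(a)-g(a'))^2\int\min(\phi_a,\phi_{a'}).$$

Therefore $K_j\le4\beta^{-2\kappa^2}$.

**Forgetting.** Let $\mu=\mu_1\otimes\dots\otimes\mu_k$, and let $\phi_c$ be the density of $Y$ given the configuration $c$. The weight $W_j$ depends only on $c$, and $\bar W_j(y)\ge W_j(c)\,p_b(c\mid y)$. Hence

$$\sqrt{\frac{W_j(c)}{\bar W_j(y)}}\le p_b(c\mid y)^{-1/2}\le\sum_{c'}\sqrt{\frac{\mu(c')\phi_{c'}(y)}{\mu(c)\phi_c(y)}} .$$

Each $\mu_i$ has at most $B$ atoms, so $\sum_a\sqrt{\mu_i(a)/\mu_i(c_i)}\le B$. Integrating against $\phi_c$ and using (3),

$$M_j\le\max_c\sum_{c'}\sqrt{\mu(c')/\mu(c)}\;\beta^{d_H(c,c')}\le(1+B\beta)^k .$$

Choose every $\sigma_j$ so that $\beta=\kappa^2/(kB)\le1/2$. Then

$$e^\Delta\le4e^{\kappa^2}(kB/\kappa^2)^{2\kappa^2}.$$

The ratios $r_i$ are $B$-Lipschitz on the support, and $kB\le(kB/\kappa^2)^{2\kappa^2}$. Theorem 4.4 gives the claim. ∎

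## Appendix D. Proofs of Proposition 6.1 and Theorem 6.2

### D.1 A permutation that two parties cannot invert

Let $\mathbb F$ be a field of characteristic two with $N\ge4$ elements. For $w=(a,s,b,t)\in\mathbb F^4$ and $\rho\in\mathbb F^3$, define $\operatorname{val}(w)=ab+s+t$ and

$$w\star\rho=(a+\rho_1,\ \ s+a\rho_2+\rho_1\rho_2+\rho_3,\ \ b+\rho_2,\ \ t+b\rho_1+\rho_3).$$

Expanding shows that $\operatorname{val}(w\star\rho)=\operatorname{val}(w)$. The map $\rho\mapsto w\star\rho$ is injective, so it is a bijection onto the $N^3$ quadruples with that value.

A *table* is a family $\omega=(\omega_j)_{j\in\mathbb F}$ of quadruples. Alice holds the first two entries of each, and Bob the last two. The table is *valid* if $j\mapsto\operatorname{val}(\omega_j)$ is a bijection. In that case

$$f_\omega(j,\rho)=\omega_j\star\rho$$

is a permutation of $\mathbb F^4$. Its first two outputs depend only on Alice's half of the table, and its last two only on Bob's. Every half extends to a valid table.

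**Lemma D.1.** A public-coin protocol that outputs $f_\omega^{-1}(0)$ with probability at least $3/4$ on every valid table communicates $\Omega(N)$ bits.

*Proof.* Suppose Alice holds $I\subseteq\mathbb F$ and Bob holds $J\subseteq\mathbb F$. Distinguishing $|I\cap J|=0$ from $|I\cap J|=1$ with error $1/3$ requires $\Omega(N)$ bits (Kalyanasundaram & Schnitger, 1992; Razborov, 1992). We reduce from this problem.

The parties first apply a public uniform permutation to both sets. They then publicly draw another uniform permutation $\phi$ of $\mathbb F$, and independent uniform $\rho^{(j)}\in\mathbb F^3$. Without communicating, they form the table

$$\omega_j=\big(\phi(j)1_I(j),\ \phi(j),\ 1_J(j),\ 0\big)\star\rho^{(j)} .$$

Its value at $j$ is $0$ if $j\in I\cap J$, and $\phi(j)$ otherwise. Given $I,J,\phi$, it is uniform among tables with those values. The parties run the protocol with fresh coins, stopping at its bit budget. They accept if the first entry of the output is $j_0=\phi^{-1}(0)$.

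If the sets are disjoint, the table is valid, and they accept with probability at least $3/4$.

Otherwise the common element $j^*$ is uniform and independent of $\phi$. When $j^*\ne j_0$, the value function has two zeros. Exchanging the roles of $j_0$ and $j^*$, together with their $\phi$-values, preserves both the law of $(\phi,j^*)$ and the value function. So, given $\omega$, each zero is equally likely to be $j_0$. They accept with probability at most $\frac12+\frac1{2N}\le\frac58$.

A constant number of repetitions separates the two cases. ∎

### D.2 Proof of Proposition 6.1

**The permutation.** Let $\Sigma=\{0,\dots,B-1\}$. Split the $k$ positions into Alice's $\lfloor k/2\rfloor$ and Bob's $\lceil k/2\rceil$. Each part has at least $N_0^2$ words with at most $h$ nonzero symbols: form $h$ groups of $\lfloor k/2h\rfloor$ positions, and allow at most one nonzero symbol per group.

Let $N$ be the largest power of two that is at most $N_0$. In the two parts choose sets $E_1,E_2$ of $N^2$ such words, each containing the zero word. Identify each set with $\mathbb F^2$, matching zero with zero.

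For a valid table, let $f:\Sigma^k\to\Sigma^k$ act as $f_\omega$ on $E_1\times E_2$ and as the identity elsewhere. Then $f$ is a permutation, and $d_H(c,f(c))\le4h$ for all $c$. The owner of position $i$ knows the coordinate function $f_i$.

**The distributions.** By a volume argument, the unit ball of $\mathbb R^q$ contains $2^q$ points at mutual distance at least $1/2$. Put $q=\lceil\log_2B\rceil$. Fix such separated points $\zeta_a\in\mathbb R^q$ for $a\in\Sigma$, and likewise $\xi_c\in\mathbb R^{kq}$ for $c\in\Sigma^k$. Write $\zeta(c)=(\zeta_{c_1},\dots,\zeta_{c_k})$ and

$$x(c)=\big(\zeta(c),\ \sqrt h\,\xi_c\big)\in\mathbb R^{2kq}.$$

Let $p_b$ be uniform on all the $x(c)$, and let $p_i$ be uniform on those with $f_i(c)=0$. Note that $p_b$ does not depend on the table.

**The feature map.** Prescribe the values

$$\Xi\big(\zeta(f(c))\big)=\xi_c,\qquad \Gamma(\xi_c)=\frac{\zeta(c)-\zeta(f(c))}{\sqrt h}.$$

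They have norm at most $4$, and are given on $1/2$-separated sets. Radial bump functions with disjoint supports extend $\Xi$ and $\Gamma$ to smooth maps with absolute Lipschitz constants.

Let $\mathcal D$ apply the following three maps in order:

$$(z,e)\mapsto(z,\,e+\Xi(z)),\qquad (z,e)\mapsto(z,\,\sqrt h\,e),\qquad (z,e)\mapsto\big(z+\sqrt h\,\Gamma(e/\sqrt h),\,e\big).$$

The first and third maps, and their inverses, are $O(1)$-Lipschitz. Hence $\operatorname{Lip}(\mathcal D)=O(\sqrt h)$ and $\operatorname{Lip}(\mathcal A)=O(1)$. By construction, $\mathcal D(\zeta(f(c)),0)=x(c)$.

Under $p_b$, the features $Z_i=\zeta_{f_i(c)}$ are independent and uniform, and the background $Z_0=e$ is zero. The law $p_i$ conditions on $Z_i=\zeta_0$. So this is a discrete instance. Rescaling pixels by an absolute constant gives Definition 5.2 with distortion $O(\sqrt h)$ and $R=O(\sqrt k)$.

**The reduction.** The composition is the point mass at $x(f^{-1}(0))$. A sampler of accuracy $(1/3,1/10)$ therefore identifies $f_\omega^{-1}(0)$ with probability at least $9/10$. Alice and Bob both simulate it with public coins, and the owner of $p_i$ answers each question about $p_i$. The communication equals the sampler's cost, and Lemma D.1 applies. ∎

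### D.3 Proof of Theorem 6.2

For the upper bound, use Corollary 5.3. Each denoiser answer needs only $O(n\log(nR/\alpha))$ bits.

For the lower bound, fix an absolute $C\ge8$ such that the distortion in Proposition 6.1 is at most $\sqrt{Ch}$. Put $h=\lfloor\kappa^2/C\rfloor\le k/8$. If $\kappa_0$ is large enough, then $h\ge\max\{4,\kappa^2/2C\}$, and the instances satisfy $n,R\le(kB)^2$. Moreover,

$$1+(B-1)\lfloor k/2h\rfloor\ge\frac{kB}{8h}\ge\frac{kB}{\kappa^2}\ge2 .$$

Thus $N_0\ge4$ and $N_0\ge(kB/\kappa^2)^{\kappa^2/4C}$. Enlarging $\kappa_0$ absorbs the constant in $\Omega(N_0)$. ∎

## Appendix E. Proof of Theorem 6.3

As in Gupta et al. (2024), we store bits in the phases of finely discretized Gaussians. We add two ingredients. Spreading each bit over many coordinates makes the decoder nearly the identity. A faint rotation-invariant component lets us approximate the denoisers at every point.

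### E.1 The instances

Let $f$ be a permutation of $\{0,1\}^k$, and let $c^*\in\{0,1\}^k$. For a large absolute constant $C$, set

$$Q=\lceil CP/\theta^2\rceil,\qquad \lambda=Q^{-2},\qquad d=Q^6 .$$

For $c\in\{0,1\}$, let $\psi_c$ be the law on $\lambda(2\mathbb Z+c)$ with weights proportional to $e^{-v^2/2}$. The concept blocks $v_i\in\mathbb R^d$ have laws

$$\mu_i=\tfrac12\big(\psi_0^{\otimes d}+\psi_1^{\otimes d}\big),\qquad \nu_i=\psi_{c_i^*}^{\otimes d}.$$

Thus $B=2$. The background $u\in\mathbb C^k=\mathbb R^{2k}$ has law $\mu_0=(1-2^{-k})\delta_{(1,\dots,1)}+2^{-k}\gamma$, where $\gamma$ is the standard Gaussian on $\mathbb R^{2k}$.

The function $b_i(v)=\frac1d\sum_l\sin^2(\pi v_{il}/2\lambda)$ takes values in $[0,1]$, and equals the $i$-th bit on the support. Its gradient involves only block $i$, and has norm at most $\pi/(2\lambda\sqrt d)=\pi/2Q$.

Let $\Theta(v)\in[0,1]^k$ be the multilinear extension of $f^{-1}$, evaluated at $b(v)$. That extension has Jacobian entries of size at most $1$ on the cube. So $\|\nabla\Theta\|\le k\pi/2Q\le1$.

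Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$\mathcal D(u,v)=\Big(\big(e^{\mathrm i\theta\chi(|u_l|)\Theta_l(v)}\,u_l\big)_{l\le k},\ v\Big).$$

For fixed $v$, this rotates each circle $\{|u_l|=\text{const}\}$ rigidly. It therefore preserves both volume and $\gamma$, and its inverse is obtained by negating $\theta$. Its $u$-derivative consists of $2\times2$ blocks within $O(\theta)$ of the identity. The $v$-derivative of its first component has norm at most $2\theta\|\nabla\Theta\|$. Hence $\|\nabla\mathcal D-I\|=O(\theta)$.

For $a,c\in\{0,1\}^k$, write $e(a)=(e^{\mathrm i\theta a_l})_{l\le k}$ and $\boldsymbol\psi_c=\bigotimes_i\psi_{c_i}^{\otimes d}$. Put

$$q_a=\big[(1-2^{-k})\,\delta_{e(a)}+2^{-k}\gamma\big]\otimes\boldsymbol\psi_{f(a)}.$$

Then $p_b$ is the uniform mixture of all the $q_a$, and $p_i$ is the uniform mixture of those with $f_i(a)=c_i^*$. The composition is $q_{f^{-1}(c^*)}$.

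The points $e(a)$ are more than $0.95\,\theta$ apart. So a sampler of accuracy $(\theta/3,1/10)$, followed by rounding, finds $f^{-1}(c^*)$ with probability at least $0.9-2^{-k}>3/4$.

### E.2 The denoisers

Put $s^2=\sigma^2/(1+\sigma^2)$ and, for scalar $y$, put $\bar y=y/(1+\sigma^2)$. Let $\varphi_{s^2}$ be the $N(0,s^2)$ density. By Poisson summation,

$$\vartheta_c(x,s):=2\lambda\sum_{v\in\lambda(2\mathbb Z+c)}\varphi_{s^2}(v-x)=\sum_{l\in\mathbb Z}e^{-\pi^2l^2s^2/2\lambda^2}\cos\big(\pi l(x/\lambda-c)\big).$$

Completing the square shows that $\psi_c$ has noisy density and posterior mean

$$\varphi_{1+\sigma^2}(y)\,\frac{\vartheta_c(\bar y,s)}{\vartheta_c(0,1)}\qquad\text{and}\qquad\bar y+s^2\,\partial_x\log\vartheta_c(\bar y,s).\tag{4}$$

This mean increases with $\bar y$, and equals $\bar y$ at lattice points by symmetry. It is therefore within $2\lambda$ of $\bar y$. So at a query $y=(u,v)$, every mixture component has posterior mean of norm at most $\operatorname{poly}(Q)(1+|y|)$.

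**Large noise: $\sigma\ge1/Q$.** Here $\pi^2s^2/2\lambda^2\ge2Q^2$. Replace every $\boldsymbol\psi_c$ by the standard Gaussian. By (4), uniformly in $y$, this multiplies each component's likelihood by $1\pm\operatorname{poly}(Q)e^{-Q}$. It moves each component's posterior mean by at most $\operatorname{poly}(Q)e^{-Q}$.

Let $\tilde m_i$ be the denoiser of the resulting mixture. Then $\tilde m_b$ does not depend on $f$, and $\tilde m_i$ depends only on $f_i$ and $c_i^*$.

**Small noise: $\sigma<1/Q$.** At most one $a$ satisfies $|u-e(a)|<\theta/3$. For any other $a$, compare the two components of $q_a$, which have the same $v$-factor. Since $|u|^2/2\le|u-e(a)|^2+k$, the ratio of the point component's posterior weight to the Gaussian component's is at most

$$2^k\Big(\frac2{\sigma^2}\Big)^k\exp\Big(-\frac{|u-e(a)|^2}{2\sigma^2}+\frac{|u|^2}2\Big)\le\Big(\frac{4e}{\sigma^2}\Big)^ke^{-\theta^2/36\sigma^2}\le e^{-Q}.$$

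The last step uses $1/\sigma>Q\ge Ck/\theta^2$. So these point components have total posterior weight at most $e^{-Q}$.

Define $\tilde m_i$ by keeping all the Gaussian components, together with the point component nearest to $u$ if it occurs in $p_i$. Because $f$ is a permutation, the Gaussian components sum to $2^{-k}\gamma$ times the product of the concept-block laws. This sum does not depend on $f$. Hence $\tilde m_i$ is determined by a single evaluation of $f$.

In both regimes, for $C$ large,

$$|\tilde m_i-m_i|\le\operatorname{poly}(Q)\,e^{-Q}(1+|y|)\le2^{-P-1}(1+|y|).$$

### E.3 The two lower bounds

**Part 1.** Take $N=2^{k/4}$, identify $\{0,1\}^k$ with $\mathbb F^4$, and set $f=f_\omega$ and $c^*=0$. Let $\hat m_i$ be $\tilde m_i$ rounded to a grid of spacing $2^{-P}(1+|y|)/n$. It satisfies (2), and takes $\operatorname{poly}(n)$ bits to specify.

At large noise, the owner of $f_i$ sends the answer. At small noise, the parties exchange the $k$ bits of one value of $f$. A sampler making $S$ calls thus gives a protocol with $S\cdot\operatorname{poly}(n)$ bits that finds $f_\omega^{-1}(0)$ with probability at least $3/4$. Lemma D.1 gives the bound.

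**Part 2.** Under the stated assumption, there is a one-way permutation $f$ in which each output bit depends on at most four input bits (Applebaum et al., 2006). For this $f$, we can evaluate $\tilde m_i$ efficiently.

At large noise, the likelihood of $e(a)$ factorizes over the bits of $a$, and the condition $f_i(a)=c_i^*$ involves at most four bits. The point components therefore combine into at most sixteen product measures.

At small noise, we need one value of $f$ and products of one-dimensional Gaussian lattice sums. Polynomially many terms nearest to $\bar y$ give each sum to the required relative precision. Computing the weights in logarithmic form gives programs that satisfy (2) and run in time polynomial in $n$ and the length of the query.

These programs can be written down in polynomial time from $f$ and $c^*$. Given a challenge $c^*$, a polynomial-time sampler applied to them would find $f^{-1}(c^*)$ with probability at least $3/4$. This contradicts one-wayness. ∎
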